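\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,mathtools,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathcal P}
\newcommand{\St}{\mathcal S}
\newcommand{\Cone}{\mathcal C}
\newcommand{\GL}{\mathrm{GL}_d(\R)}
\newcommand{\sld}{\mathfrak{sl}_d(\R)}
\newcommand{\g}{\mathfrak g}
\newcommand{\eps}{\varepsilon}
\newcommand{\Let}{\coloneqq}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title[Existence of stabilizing switching signals]{A minimax theorem for the existence of\\ stabilizing switching signals}
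\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give necessary and sufficient conditions for a finite family of continuous-time linear systems, with a strongly connected graph of transitions, to admit a stabilizing time-dependent switching signal. Such a signal exists if and only if the weighted volume of every weighted flag of subspaces can be reduced by some signal, which may depend on the flag and its weights. This is a case of a theorem of the alternative for arbitrary semigroups of invertible matrices. It yields an exact dual formula, in terms of multiple Lyapunov-like functions, for the best exponent attainable with prescribed limiting fractions of activation and transition frequencies. For irreducible families single subspaces suffice: one signal stabilizes all initial states if and only if every compound system can be stabilized state by state. For almost every family, the best exponent at vanishing switching frequency is the activation-weighted mean of the real parts of the $\ell$ leading eigenvalues of the systems, where $\ell$ is the least order at which the compound systems share an invariant proper cone.
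\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

A \emph{switched linear system} is obtained by following the members of a family of linear systems in the order dictated by a \emph{switching signal} \cite{Liberzon}. This article asks when the signal can be chosen, as a function of time alone, so that the result is asymptotically stable. Every member of the family may be unstable.

The classical sufficient conditions limit the number of switches on every interval \cite{HM}; converse results for them appear in \cite{DRT}. Kundu and Chatterjee \cite{KC} replaced these limits by one inequality among three asymptotic quantities: the switching frequency, the fractions of activation, and the densities of the transitions. We call these the \emph{statistics} of the signal. Kundu \cite{Kundu} later gave a reversed inequality that ensures instability, and showed that a gap separates the two. A designer who is free to choose the signal needs to know exactly which statistics belong to some stabilizing signal, and neither inequality settles this.

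Even when the statistics are free, there is a basic difficulty. If the signal may depend on the initial state, stabilizability is characterized by control-Lyapunov functions \cite{JM,LZ}. The existence of one signal for all initial states is a strictly stronger property, known as consistent stabilizability. It amounts to the existence of a transition matrix of norm less than one; a Hurwitz convex combination is sufficient, and a system of negative trace is necessary \cite{SG}. The corresponding rate in discrete time is the lower spectral radius. Its extremal functions have been studied in the presence of an invariant cone \cite{GP,GLP,Maiale} or of a dominated splitting \cite{BM}. For general invertible matrices, Akian, Gaubert and Marchesini \cite{AGM} give a dual formula in which the unknown is an arbitrary $1$-Lipschitz function on the positive definite matrices. Bochi and Morris \cite{BM} express the lower semicontinuous envelope of the lower spectral radius through exterior powers, but the radius itself can be strictly larger.

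We prove the following, assuming throughout that the graph of admissible transitions is strongly connected.
\begin{itemize}[label=$\circ$,leftmargin=*]
\item \emph{There is only one kind of obstruction.} A semigroup of invertible matrices contains no element of norm less than one if and only if there is a weighted flag whose weighted volume no element reduces (Theorem \ref{t:alt}). Weighted flags form a compact finite-dimensional set. No cone, domination, irreducibility or genericity is assumed.
\item \emph{The reversed inequality can be made exact.} With Lyapunov-like functions of frames in place of functions of vectors, it gives the best exponent among the signals with prescribed limiting statistics (Theorem \ref{t:stat}).
\item \emph{For irreducible families, consistent stabilizability is pointwise stabilizability of all the compound systems} (Theorem \ref{t:irr}). This fails for reducible families, and it fails in discrete time.
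\item \emph{Slow switching obeys an eigenvalue criterion.} If the Lie algebra of the family contains $\sld$, the problem reduces exactly to one for a cone-preserving compound family, of some order $\ell$. For almost every family, the best exponent at low switching frequency is governed by the mean of the $\ell$ largest real parts of the eigenvalues of each system (Theorem \ref{t:slow}).
\end{itemize}

Several of our tools have precedents. The proof of Theorem \ref{t:alt} carries Blackwell's approachability argument \cite{Blackwell} from sums of vectors to singular values of products. Logarithms of weighted volumes are, up to normalization, Busemann functions, and duality by horofunctions is known for the iterates of a single nonexpansive map \cite{GV}. Inserting a short factor between two long ones to bring their singular values together is the mechanism of \cite{BM}, where the factor comes from perturbing the matrices. Here the switching itself must produce it. The dichotomy that decides when it can is a form of the flag type of a semigroup, due to San Martin and Tonelli \cite{SMT}. The flag type is related to cocycle estimates in \cite{DSU} and to invariant cones in exterior powers in \cite{CCSV}; see \cite{SMS} for spectra on flag bundles. We prove the forms of these facts that we use.

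In \S\ref{s:prelims} we introduce weighted volumes and statistics. The theorems are stated and discussed in \S\ref{s:main}, an example is worked out in \S\ref{s:example}, and \S\ref{s:concl} lists open questions. All proofs are in Appendices \ref{a:words}--\ref{a:slow}.

\section{Preliminaries}\label{s:prelims}

Let $\P=\{1,\dots,N\}$ with $N\ge2$, and consider the family
\begin{equation}\label{e:family}
\dot x=A_jx,\qquad A_j\in\R^{d\times d},\quad j\in\P.
\end{equation}
Fix a strongly connected directed graph $(\P,E(\P))$ with no edge from a vertex to itself. A \emph{signal} is a right-continuous map $\sigma:[0,+\infty[\,\to\P$ with finitely many jumps on bounded intervals, each along an edge. Let $\Phi_\sigma(t)$ be the transition matrix from time $0$ to time $t$ of
\begin{equation}\label{e:sys}
\dot x(t)=A_{\sigma(t)}x(t),
\end{equation}
and let $\Lambda(\sigma)\Let\limsup_{t\to+\infty}t^{-1}\ln\norm{\Phi_\sigma(t)}$, with the Euclidean operator norm. We call $\sigma$ \emph{stabilizing} if \eqref{e:sys} is globally asymptotically stable, that is, if $\Phi_\sigma(t)\to0$. We call it \emph{exponentially stabilizing} if $\Lambda(\sigma)<0$.

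\subsection{Properties of the family \eqref{e:family}}

The family is \emph{irreducible} if the $A_j$ have no common invariant subspace other than $\{0\}$ and $\R^d$. It is \emph{pointwise stabilizable} if for every $x$ there is a signal $\sigma$ with $\Phi_\sigma(t)x\to0$. We write $\g$ for the Lie algebra generated by the $A_j$.

The $k$-th \emph{compound family} consists of the operators $A_j^{[k]}$ on $\wedge^k\R^d$ defined by $\exp(tA_j^{[k]})=\wedge^k e^{tA_j}$. A cone is \emph{proper} if it is closed, convex, pointed, and has nonempty interior.

\begin{definition}\label{d:index}
The \emph{index} $\ell$ of \eqref{e:family} is the least $k\ge1$ such that some proper cone in $\wedge^k\R^d$ is invariant under $\exp(tA_j^{[k]})$ for all $j\in\P$ and $t\ge0$.
\end{definition}
A half-line in $\wedge^d\R^d$ is invariant, so $\ell\le d$.

For $g\in\GL$ and a subspace $F$ with basis $x_1,\dots,x_k$, put
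\[
\vol(g|F)\Let\frac{\norm{gx_1\wedge\dots\wedge gx_k}}{\norm{x_1\wedge\dots\wedge x_k}}.
\]

\begin{definition}
A \emph{weighted flag} $\xi=(\mathbf F,\theta)$ consists of a flag $\mathbf F=(F_1\subset\dots\subset F_d)$ with $\dim F_k=k$, and \emph{weights} $\theta_1,\dots,\theta_d\ge0$ with $\sum_kk\theta_k=1$. The factor by which $g$ changes its \emph{weighted volume} is
\[
D_\xi(g)\Let\prod_{k=1}^d\vol(g|F_k)^{\theta_k}.
\]
\end{definition}

The set $\Xi$ of weighted flags is compact, and $D_\xi(g)$ is continuous in $(\xi,g)$. With $g\xi\Let(g\mathbf F,\theta)$ and $a>0$,
\begin{equation}\label{e:D}
D_\xi(hg)=D_{g\xi}(h)D_\xi(g),\qquad D_\xi(ag)=aD_\xi(g),\qquad D_\xi(g)\le\norm g.
\end{equation}

Our Lyapunov-like functions are defined on frames $X=(x_1,\dots,x_d)\in\GL$. Let $\mathbf F(X)$ be the flag whose $k$-th member is spanned by $x_1,\dots,x_k$.

\begin{definition}\label{d:cert}
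A \emph{certificate} consists of weights $\theta$, numbers $\lambda_j\in\R$ and $\mu_{ij}>0$, and bounded upper semicontinuous functions $f_j\ge0$ on flags, not all identically zero, such that the functions
\[
V_j(X)\Let f_j(\mathbf F(X))\prod_{k=1}^d\norm{x_1\wedge\dots\wedge x_k}^{\theta_k}
\]
satisfy, for all $X\in\GL$ and $t\ge0$,
\begin{align}
V_j(e^{tA_j}X)&\ge e^{-\lambda_jt}V_j(X),&&j\in\P,\label{e:flow}\\
V_j(X)&\ge\mu_{ij}V_i(X),&&(i,j)\in E(\P).\label{e:jump}
\end{align}
\end{definition}

\subsection{Properties of switching signals}

Let $T_j(t)$ be the time that $\sigma$ spends at $j$ during $[0,t]$, and let $n_{ij}(t)$ count its transitions from $i$ to $j$ during $]0,t]$. We say that $\sigma$ has \emph{statistics} $s=(\eta,r)$ if the finite limits
\[
\eta_j=\lim_{t\to+\infty}\frac{T_j(t)}t,\qquad r_{ij}=\lim_{t\to+\infty}\frac{n_{ij}(t)}t
\]
exist. The switching frequency is $\nu\Let\sum r_{ij}$. If $\nu>0$, the transition densities are $\rho_{ij}=r_{ij}/\nu$. These are the quantities of \cite{KC} on the time scale $h(t)=t$, in the case where they converge. They lie in the polyhedron
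\[
\St\Let\Bigl\{(\eta,r)\in\R_{\ge0}^{\P}\times\R_{\ge0}^{E(\P)}:\ \sum_j\eta_j=1,\ \ \sum_ir_{ij}=\sum_ir_{ji}\text{ for all }j\Bigr\}.
\]
We call $s$ \emph{positive} if all its coordinates are positive. Such points lie in the relative interior of $\St$. Let $\Sigma(s)$ be the set of signals with statistics $s$, and put
\[
\Lambda_*(s)\Let\inf_{\sigma\in\Sigma(s)}\Lambda(\sigma).
\]

\begin{prop}\label{p:basic}
For every $s\in\St$ the set $\Sigma(s)$ is nonempty and the infimum is attained. The function $\Lambda_*$ is finite, convex and lower semicontinuous on $\St$. For every $\eps>0$ there is a periodic signal with statistics within $\eps$ of $s$ and exponent at most $\Lambda_*(s)+\eps$.
\end{prop}
The proof is in Appendix \ref{a:words}.

\section{Main results}\label{s:main}

\begin{theorem}\label{t:alt}
Let $\Pi\subset\GL$ be a nonempty set closed under multiplication. Exactly one of the following holds:
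\begin{enumerate}[label=\textup{(\roman*)}]
\item some $g\in\Pi$ has $\norm g<1$;
\item there is $\xi\in\Xi$ with $D_\xi(g)\ge1$ for all $g\in\Pi$.
\end{enumerate}
Consequently, \eqref{e:sys} admits a stabilizing signal if and only if for every $\xi\in\Xi$ there are a signal $\sigma$ and a time $t$ with $D_\xi(\Phi_\sigma(t))<1$.
\end{theorem}

\begin{theorem}\label{t:stat}
For every family \eqref{e:family} and every $s=(\eta,r)\in\St$,
\begin{align}
\Lambda_*(s)&=\sup_{\textup{certificates}}\Bigl(\sum_{(i,j)\in E(\P)}r_{ij}\ln\mu_{ij}-\sum_{j\in\P}\lambda_j\eta_j\Bigr)\label{e:dual}\\
&=\sup_{\xi\in\Xi}\ \inf_{\sigma\in\Sigma(s)}\ \limsup_{t\to+\infty}\frac1t\ln D_\xi(\Phi_\sigma(t)).\label{e:minimax}
\end{align}
If $s$ is positive, both suprema are attained. In that case $\Sigma(s)$ contains an exponentially stabilizing signal if and only if no certificate satisfies
\begin{equation}\label{e:reverse}
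\nu\sum_{(i,j)\in E(\P)}\rho_{ij}\ln\mu_{ij}\ \ge\ \sum_{j\in\P}\lambda_j\eta_j.
\end{equation}
\end{theorem}

\begin{theorem}\label{t:irr}
Let the family \eqref{e:family} be irreducible. There is a subspace $F_*\ne\{0\}$ of $\R^d$ such that, for every $s\in\St$,
\begin{equation}\label{e:one}
\Lambda_*(s)=\min_{\sigma\in\Sigma(s)}\ \limsup_{t\to+\infty}\frac{\ln\vol(\Phi_\sigma(t)|F_*)}{t\dim F_*}.
\end{equation}
Moreover, the following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)}]
\item there is a stabilizing signal;
\item there is a periodic exponentially stabilizing signal;
\item for $k=1,\dots,d$, the $k$-th compound family is pointwise stabilizable;
\item for every subspace $F\neq\{0\}$ there are $\sigma$ and $t$ with $\vol(\Phi_\sigma(t)|F)<1$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t:slow}
Let $d\ge2$, let $\ell$ be the index of \eqref{e:family}, and let $\Lambda_*^{[\ell]}$ be the function $\Lambda_*$ of the $\ell$-th compound family. Let $a_j$ be the mean of the $\ell$ largest real parts of the eigenvalues of $A_j$, counted with multiplicity.
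\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\g\supset\sld$, then $F_*$ can be taken of dimension $\ell$, and
\[
\Lambda_*(s)=\frac1\ell\Lambda_*^{[\ell]}(s)\qquad\text{for all }s\in\St.
\]
\item For every $(A_1,\dots,A_N)$ outside a nowhere dense set of Lebesgue measure zero there is a constant $C$ such that
\begin{equation}\label{e:slow}
\Bigl|\Lambda_*(s)-\sum_{j\in\P}\eta_ja_j\Bigr|\le C\nu\qquad\text{for all }s\in\St.
\end{equation}
\end{enumerate}
\end{theorem}

Theorems \ref{t:alt} and \ref{t:stat} are proved in Appendix \ref{a:alt}, Theorem \ref{t:irr} in Appendix \ref{a:irr}, and Theorem \ref{t:slow} in Appendix \ref{a:slow}.

\begin{remark}
The content of Theorem \ref{t:alt} is an exchange of quantifiers. The signal that reduces one weighted flag may expand all other directions enormously, and different flags may need unrelated signals. The proof assembles these signals into one by a greedy rule: read a weighted flag from the singular value decomposition of the current product, and append a signal that reduces it.
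\end{remark}

\begin{remark}
Theorem \ref{t:alt} applies to any class of finite signals closed under concatenation, and also in discrete time. Let $\mathcal A\subset\GL$ be nonempty and compact, let $\mathcal A^n$ be the set of products of length $n$, and let $\check\varrho=\inf_n\min_{g\in\mathcal A^n}\norm g^{1/n}$ be the lower spectral radius. Applying the theorem to the semigroup generated by $\check\varrho^{-1}\mathcal A$, and using \eqref{e:D}, gives
\[
\check\varrho=\max_{\xi\in\Xi}\ \inf_{n\ge1}\ \min_{g\in\mathcal A^n}D_\xi(g)^{1/n}.
\]
Thus one weighted flag witnesses the exact lower bound for products of all lengths.
\end{remark}

\begin{remark}
Inequality \eqref{e:reverse} is the stability condition of \cite{KC} with all inequalities reversed. The quadratic functions of \cite{Kundu} correspond, after taking square roots, to certificates with $\theta_1=1$ and $f_j>0$. They can only detect that every nonzero solution grows. Exactness comes from admitting volumes of higher dimension and functions that vanish on part of the flag manifold.
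\end{remark}

\begin{remark}
By Theorem \ref{t:irr}, the control-Lyapunov theory of \cite{JM,LZ}, applied to the compound families, characterizes consistent stabilizability of irreducible families. For instance, an irreducible planar family has a stabilizing signal if and only if it is pointwise stabilizable and $\tr A_j<0$ for some $j$. These two conditions do not suffice in dimension three; see \S\ref{s:example}.
\end{remark}

\begin{remark}
Irreducibility cannot be dropped from Theorem \ref{t:irr}. In $\R^3$ take the four systems $\pm\diag(1,1,-1)$, $\diag(1,-1,0)$, and the generator of rotations of the first two coordinates, with all transitions allowed. The transition matrices are the block diagonal matrices $\diag(e^ug,e^{-u})$ with $u\in\R$ and $g\in\mathrm{SL}_2(\R)$. None has norm less than one. They act by
\[
(v,y)\mapsto(e^ugv,e^{-u}y),\qquad
y\,e_1\wedge e_2+v\wedge e_3\mapsto e^{2u}y\,e_1\wedge e_2+gv\wedge e_3,
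\]
and have determinant $e^u$. Since $gv$ can be made as small as we like, (iv) holds.

Continuous time is needed too. Let $\Gamma\subset\mathrm{SL}_2(\R)$ be a torsion-free cocompact lattice, and let $u:\Gamma\to\R$ be a nonzero homomorphism. Word length is comparable to $\ln\norm\gamma$, so we can scale $u$ to have $\abs{u(\gamma)}\le\frac12\ln\norm\gamma$. The matrices $e^{u(\gamma)}\gamma$ form a finitely generated irreducible semigroup with all norms at least one. Some of them reduce area. By cocompactness, for each $v$ there are $\gamma_n$ with $\norm{\gamma_n}\to\infty$ and $\norm{\gamma_nv}=O(\norm{\gamma_n}^{-1})$, so every length can be reduced as well.
\end{remark}

\begin{remark}
Theorem \ref{t:slow}(a) is a continuous-time counterpart of \cite[Corollary 1.1]{BM}, with invariant cones in place of domination. The formula of \cite{BM} holds precisely at the points of continuity of the lower spectral radius. Ours holds for every family with $\g\supset\sld$, and for all statistics. Its right-hand side concerns a cone-preserving family, which is the setting of \cite{GP,GLP}. If $\ell=d$, it reads $\Lambda_*(s)=d^{-1}\sum_j\eta_j\tr A_j$, whatever the transition frequencies.
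\end{remark}

\begin{remark}
Slow switching is usually analysed through the largest real part of the eigenvalues of each system. By \eqref{e:slow}, the quantity that matters to a designer is generically $a_j$, which can be negative for an unstable system. If some $a_j<0$, then \eqref{e:slow} and Proposition \ref{p:basic} give periodic stabilizing signals of arbitrarily large average dwell time. If all $a_j>0$, no signal whose statistics have sufficiently small $\nu$ is stabilizing. The stabilizing signals rely on cancellations, and may require increasingly accurate timing as $\nu\to0$.
\end{remark}

\section{Numerical example}\label{s:example}

\subsection{The systems}
Let $\P=\{1,2\}$, $A_1=2I-Y$ and $A_2=bI-M$, where $b\in\R$ and
\[
Y=\begin{pmatrix}0&1&0\\0&0&1\\1&0&0\end{pmatrix},\qquad
M=\begin{pmatrix}0&3&0\\3&0&4\\0&4&0\end{pmatrix}.
\]
The eigenvalues of $A_1$ are $1$ and $\frac52\pm\frac{\sqrt3}2\mathrm i$. Those of $A_2$ are $b$ and $b\pm5$. With $\zeta=e^{2\pi\mathrm i/3}$, the entries of $M$ in the Fourier eigenbasis of $Y$ are $\frac13(\zeta^q+\zeta^{-p})(3+4\zeta^{q-p})\ne0$. Hence $\g\supset\mathfrak{sl}_3(\R)$ by Lemma \ref{l:lie}.

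The largest real part of the spectrum of $A_1$ is not an eigenvalue, so $\ell\ne1$ by the Perron--Frobenius theorem. The cross product identifies $A^{[2]}$ with $(\tr A)I-A^\top$. The second compounds are therefore $4I+Y^\top$ and $2bI+M$, and their flows preserve the positive orthant. Thus $\ell=2$.

\subsection{The switching signals}
The second compounds have left eigenvectors $\phi_1=(1,1,1)$ and $\phi_2=(3,5,4)$, with eigenvalues $5$ and $2b+5$, and $3\phi_1\le\phi_2\le5\phi_1$. Along a positive solution $z$ of the compound system, $\phi_{\sigma(t)}z(t)$ grows at exactly these rates between switches. Two consecutive switches multiply it by a factor in $[\frac35,\frac53]$. Theorem \ref{t:slow}(a) gives
\begin{equation}\label{e:ex}
\Bigl|\Lambda_*(s)-\tfrac52\eta_1-\bigl(b+\tfrac52\bigr)\eta_2\Bigr|\le\frac\nu4\ln\frac53.
\end{equation}

Take $b=-4$. Both systems are unstable, so the criterion of \cite{KC} does not apply. No convex combination $pA_1+(1-p)A_2$ is Hurwitz either. For $p\ge\frac57$ its trace is positive. For $p<\frac57$ the Bauer--Fike discs of the perturbation $-pY$ are disjoint, and the rightmost contains an eigenvalue of real part at least $1$. Nevertheless, by \eqref{e:ex}, an exponentially stabilizing signal of zero switching frequency exists precisely when $\eta_1<\frac38$.

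\subsection{The verification}
For $b=-4$ the eigenvalues of $A_2$ are $1,-4,-9$, and its unstable eigenvector is $y=(3,-5,4)^\top$. The function
\[
\ip y{e^{-\tau Y}y}=\tfrac43e^{-\tau}+\tfrac{146}3e^{\tau/2}\cos\bigl(\tfrac{\sqrt3}2\tau\bigr)
\]
vanishes at some $\tau\approx1.816$. For this $\tau$ the leading term of $e^{TA_2}e^{\tau A_1}e^{TA_2}$ cancels, and the product has norm $O(e^{-3T})$. The resulting rate $-\frac32$ agrees with \eqref{e:ex} at $\eta_1=\nu=0$.

Now take $b=-1$. Then $\tr A_2<0$, and $y^\perp$ is the stable plane of $A_2$. The flow of $A_1$ carries every point off the line $\R(1,1,1)^\top$ into this plane, and that line is not invariant under $A_2$. So the family is pointwise stabilizable. However, $\phi_1A_1^{[2]}=5\phi_1$ and $\phi_1A_2^{[2]}=(1,5,2)\ge\phi_1$. Some areas therefore grow at least like $e^t$ under every signal, and no signal is stabilizing.

\section{Concluding remarks}\label{s:concl}

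Weighted volumes account for every failure of stabilization by time-dependent switching, and for irreducible continuous-time families ordinary volumes suffice. The criteria are exact, but we do not claim that they can be decided in finitely many steps. It remains to find out when the functions $f_j$ can be chosen from a tractable class, and how to compute the index efficiently.

\appendix

\section{}\label{a:words}

A \emph{word} from $j_0$ to $j_n$ is a list $w=((j_0,t_0),\dots,(j_n,t_n))$ with $(j_{i-1},j_i)\in E(\P)$ and holding times $t_i\ge0$. Put $\Phi(w)=e^{t_nA_{j_n}}\cdots e^{t_0A_{j_0}}$ and $\abs w=\sum t_i$. Let $c(w)\in\R^\P\times\R^{E(\P)}$ list the total time at each vertex and the number of uses of each edge. Words with matching ends are concatenated by merging the two adjacent holds. Then $c$ adds and $\Phi$ multiplies.

A \emph{loop} is a word from $1$ to $1$. We use two observations repeatedly.
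\begin{itemize}[label=$\circ$,leftmargin=*]
\item By strong connectivity, an initial segment of a signal can be completed to a loop with the same transition matrix, using at most $2N$ extra transitions with zero holding times.
\item All holding times of a loop can be made positive by an arbitrarily small change of $\Phi$ and $c$.
\end{itemize}
In particular, the existence of a stabilizing signal, of a loop with $\norm{\Phi(w)}<1$, and of a periodic exponentially stabilizing signal are equivalent. With $L=\max_j\norm{A_j}$ we have $\abs{\ln\norm{\Phi(w)}}\le L\abs w$.

\begin{lemma}\label{l:real}
Let $w_n$ be loops with $\abs{w_n}>0$ and $c(w_n)/\abs{w_n}\to s$. Then some $\sigma\in\Sigma(s)$ satisfies $\Lambda(\sigma)\le\liminf_n\abs{w_n}^{-1}\ln\norm{\Phi(w_n)}$.
\end{lemma}

\begin{proof}
We may assume that the lower limit is a limit and that all holding times are positive. Choose integers $m_n$ with $m_n\abs{w_n}\ge n(1+\norm{c(w_{n+1})}_1)$. Let $\sigma$ run through $m_1$ copies of $w_1$, then $m_2$ copies of $w_2$, and so on. If $t$ falls within a copy of $w_{n+1}$, that unfinished copy contributes at most $t/n$ to each $T_j(t)$ and $n_{ij}(t)$, and at most $Lt/n$ to $\ln\norm{\Phi_\sigma(t)}$. After division by $t$, the finished copies contribute weighted averages of $c(w_i)/\abs{w_i}$ and, as an upper bound, of $\abs{w_i}^{-1}\ln\norm{\Phi(w_i)}$. The total weight tends to one, and the weight of each fixed $i$ tends to zero.
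\end{proof}

\begin{proof}[Proof of Proposition \ref{p:basic}]
Given $(\eta,r)\in\St$, write the circulation $r$ as a combination of directed cycles $\gamma$ with coefficients $b_\gamma\ge0$. There is a loop that holds each $j$ for time $n\eta_j$, goes $\lfloor nb_\gamma\rfloor$ times around each $\gamma$ with zero holding times, and has $O(1)$ other transitions. Lemma \ref{l:real} shows that $\Sigma(s)\ne\emptyset$. Clearly $\abs{\Lambda_*}\le L$.

Let $s_n\to s$. Completing long initial segments of nearly optimal signals gives loops $w_n$ with
\[
\bigl\|c(w_n)/\abs{w_n}-s_n\bigr\|\le1/n,\qquad \abs{w_n}^{-1}\ln\norm{\Phi(w_n)}\le\Lambda_*(s_n)+1/n.
\]
Lemma \ref{l:real} gives $\sigma\in\Sigma(s)$ with $\Lambda(\sigma)\le\liminf\Lambda_*(s_n)$. This proves lower semicontinuity and, with $s_n=s$, attainment. Making the holding times of $w_n$ positive and repeating it gives the periodic signals. For convexity, let $0<p<1$, concatenate completed segments of lengths $pn$ and $(1-p)n$ of two optimal signals, and apply Lemma \ref{l:real}.
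\end{proof}

\section{}\label{a:alt}

For $g\in\GL$ let $\kappa_1\ge\dots\ge\kappa_d$ be the logarithms of its singular values, and put
\[
y_k=\max(\kappa_k,0),\qquad y_{d+1}=0,\qquad \bar y=\sum_ky_k,\qquad Q(g)=\sum_ky_k^2.
\]
Fix a singular value decomposition of $g$, and let $F_k$ be the span of the first $k$ left singular vectors. If $\bar y>0$, the numbers $\theta_k=(y_k-y_{k+1})/\bar y$ are weights. If $\bar y=0$, choose any weights. Call the resulting weighted flag $\xi(g)$.

\begin{lemma}\label{l:Q}
If $\norm h,\norm{h^{-1}}\le M$, then with $C_M=d(M^{2d}+\ln^2M)$,
\[
Q(hg)\le Q(g)+2\bar y\ln D_{\xi(g)}(h)+C_M.
\]
\end{lemma}

\begin{proof}
Let $\delta_k=\kappa_k(hg)-\kappa_k(g)$, so that $\abs{\delta_k}\le\ln M$. The derivative of $u\mapsto\max(u,0)^2$ is $2$-Lipschitz. Together with summation by parts, this gives
\begin{equation}\label{e:taylor}
Q(hg)-Q(g)-d\ln^2M\le2\sum_ky_k\delta_k=2\sum_k(y_k-y_{k+1})(\delta_1+\dots+\delta_k).
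\end{equation}
Here $\delta_1+\dots+\delta_k=\ln\norm{\wedge^k(hg)}-\ln\norm{\wedge^kg}$. For $k=d$ this equals $\ln\vol(h|F_d)$.

For $k<d$ put $\gamma_k=\kappa_k-\kappa_{k+1}$. The first left singular vector of $\wedge^kg$ spans $\wedge^kF_k$, and the second singular value of $\wedge^kg$ is $e^{-\gamma_k}\norm{\wedge^kg}$. Splitting off the leading rank-one term yields
\[
\norm{\wedge^k(hg)}\le\norm{\wedge^kg}\bigl(\vol(h|F_k)+M^ke^{-\gamma_k}\bigr).
\]
Since $\vol(h|F_k)\ge M^{-k}$, it follows that
\[
\delta_1+\dots+\delta_k\le\ln\vol(h|F_k)+M^{2d}e^{-\gamma_k}.
\]
Insert this in \eqref{e:taylor}. The volume terms add up to $2\bar y\ln D_{\xi(g)}(h)$. Each of the $d-1$ error terms is at most $M^{2d}$, because $0\le y_k-y_{k+1}\le\gamma_k$ and $2\gamma e^{-\gamma}\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:alt}]
The alternatives exclude each other by \eqref{e:D}. Suppose that (ii) fails. By compactness of $\Xi$ there are a finite set $\mathcal H\subset\Pi$ and $\eps>0$ such that every $\xi$ admits $h\in\mathcal H$ with $D_\xi(e^\eps h)\le1$. Let $M$ bound the norms of the matrices $e^\eps h$ and of their inverses.

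Put $g_0=I$ and $g_{n}=e^\eps h_{n}g_{n-1}$, where $h_{n}\in\mathcal H$ is chosen for $\xi(g_{n-1})$. Lemma \ref{l:Q} gives $Q(g_n)\le C_Mn$. Therefore
\[
\ln\norm{h_n\cdots h_1}\le-\eps n+\sqrt{C_Mn},
\]
and (i) holds. For the last assertion, apply the alternative to the transition matrices of loops and use the observations of Appendix \ref{a:words}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:stat}]
To numbers $\lambda_j,\mu_{ij}$ we associate the linear form $\Gamma(\eta,r)=\sum r_{ij}\ln\mu_{ij}-\sum\lambda_j\eta_j$. Every linear form arises in this way.

\textsf{Step 1.} Given a certificate, choose $X$ with some $V_i(X)>0$. By \eqref{e:jump} and strong connectivity, all $V_i(X)$ are positive. Let $\xi=(\mathbf F(X),\theta)$. For a word $w$ from $i$ to $j$, iterating \eqref{e:flow} and \eqref{e:jump} and using the boundedness of $f_j$ gives
\[
e^{\Gamma(c(w))}V_i(X)\le V_j(\Phi(w)X)\le C\,D_\xi(\Phi(w)),
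\]
with $C$ independent of $w$. Hence the inner infimum in \eqref{e:minimax} is at least $\Gamma(s)$ for this $\xi$. By \eqref{e:D}, it is at most $\Lambda_*(s)$ for every $\xi$.

\textsf{Step 2.} By Proposition \ref{p:basic}, $\Lambda_*$ is the supremum of its affine minorants on $\St$, and the supremum is attained at relative interior points \cite[Theorems 12.1 and 23.4]{Rock}. Since $\sum\eta_j=1$ on $\St$, the minorants can be taken linear. So it suffices to show that every linear $\Gamma\le\Lambda_*$ comes from a certificate.

Lemma \ref{l:real}, applied to a constant sequence, gives $\Gamma(c(w))\le\ln\norm{\Phi(w)}$ for every loop with $\abs w>0$. By continuity in the holding times this holds for every loop. Thus the semigroup of matrices $e^{-\Gamma(c(w))}\Phi(w)$, with $w$ a loop, has no element of norm less than one. Theorem \ref{t:alt} supplies $(\mathbf F_0,\theta)\in\Xi$ with $D_{(\mathbf F_0,\theta)}(\Phi(w))\ge e^{\Gamma(c(w))}$ for all loops. Define
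\[
f_j(\mathbf F)\Let\inf\bigl\{e^{-\Gamma(c(w))}D_{(\mathbf F,\theta)}(\Phi(w)):\ w\text{ a word from }j\text{ to }1\bigr\}.
\]
This is an infimum of a nonempty set of positive continuous functions on a compact space. Hence it is nonnegative, bounded and upper semicontinuous, and $f_1(\mathbf F_0)\ge1$. Restricting the infimum for $f_j$ to words whose first holding time is at least $t$, and using \eqref{e:D}, gives \eqref{e:flow}. Restricting the infimum for $f_i$ to words that jump to $j$ at time $0$ gives \eqref{e:jump}.
\end{proof}

\section{}\label{a:irr}

In this appendix the family is irreducible. Let $G$ be the connected matrix Lie group with Lie algebra $\g$, with its own Lie group topology. We first list the standard structure theory that we need; see \cite{Knapp}, \cite[Chapter 6]{BQ} and \cite{Tits}. Its concrete meaning for $\g\supset\sld$ is spelled out at the start of Appendix \ref{a:slow}.

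By irreducibility, $\g=\mathfrak z\oplus\mathfrak s$ with $\mathfrak z$ central and $\mathfrak s$ semisimple. By Schur's lemma, $\mathfrak z$ consists of real scalars, or of complex scalars for a complex structure commuting with $\g$. Fix a Cartan decomposition $\mathfrak s=\mathfrak k\oplus\mathfrak p$. Choose the inner product on $\R^d$ so that $\mathfrak k$ and the trace-free parts of the elements of $\mathfrak z$ are skew-symmetric, and $\mathfrak p$ is symmetric. This changes norms and volumes by bounded factors only.

Let $K=\exp\mathfrak k$, a compact connected group. Let $\mathfrak a\subset\mathfrak p$ be maximal abelian, let $\Delta$ be a set of simple restricted roots, and let $\mathfrak a^+$ be the closed Weyl chamber. Put $\delta(g)=d^{-1}\ln\det g$. Below, $z$ denotes an element of $\exp\mathfrak z$ that is $e^{\delta(g)}$ times an orthogonal matrix.

\begin{enumerate}[label=(S\arabic*),leftmargin=*]
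\item Every $g\in G$ has the form $z\,o\,e^{\kappa(g)}o'$ with $o,o'\in K$ and a unique $\kappa(g)\in\mathfrak a^+$. It also has the form $z\,o\,e^Hq$ with $o\in K$, $H\in\mathfrak a$, and $q$ in the unipotent group of the positive roots.
\item The weights of $\mathfrak a$ on $\R^d$, with multiplicities, are invariant under the Weyl group. There is a dominant weight $\chi$ from which all others are obtained by subtracting sums of simple roots. In particular, $\ln\norm g=\delta(g)+\chi(\kappa(g))$.
\item For each $\alpha\in\Delta$ there is an irreducible representation $R_\alpha$ of $G$ on a Euclidean space $W_\alpha$, trivial on $\exp\mathfrak z$, in which $K$ acts orthogonally and $\mathfrak p$ symmetrically. Its highest weight $\omega_\alpha$ is a positive multiple of the fundamental weight of $\alpha$, and the corresponding weight space is spanned by one unit vector $v_\alpha$. Every other weight is $\omega_\alpha-\alpha$ minus a possibly empty sum of simple roots.
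\item Every nonempty open subsemigroup of $G$ contains a loxodromic element $g_0$, since its adjoint image is Zariski dense \cite{BL}, \cite[Chapter 6]{BQ}. For such an element there is $o_0\in K$ such that, for all $\alpha$, the operator $R_\alpha(g_0)$ has a simple eigenvalue of strictly largest modulus, with eigenvector $R_\alpha(o_0)v_\alpha$.
\end{enumerate}

Let $X_\alpha=R_\alpha(K)v_\alpha$, a compact connected analytic manifold. By (S1), $G$ acts transitively on it by $g\cdot u=R_\alpha(g)u/\norm{R_\alpha(g)u}$. The group $R_\alpha(G)$ is closed under transposition, so the transposes act in the same way. By irreducibility and analyticity, every nonempty open subset of $X_\alpha$ spans $W_\alpha$. By (S1) and (S3), for each $g$ there are $u,v\in X_\alpha$ with
\begin{equation}\label{e:rankone}
\norm{R_\alpha(g)}=e^{\omega_\alpha(\kappa(g))},\qquad
\Bigl\|\frac{R_\alpha(g)}{\norm{R_\alpha(g)}}-uv^\top\Bigr\|\le e^{-\alpha(\kappa(g))}.
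\end{equation}

Let $\Pi_M$ be the set of matrices $\Phi(w)$ of loops with $\norm{c(w)}_1\le M$, and put
\[
\Pi=\bigcup_M\Pi_M,\qquad\Pi^\circ=\bigcup_M\operatorname{int}_G\Pi_M.
\]
The $A_j$ generate $\g$. By the accessibility theorem \cite[Chapter 3]{Jur}, some map $(t_1,\dots,t_n)\mapsto e^{t_nA_{j_n}}\cdots e^{t_1A_{j_1}}$ has rank $\dim G$ at a point with positive coordinates. Any sequence of indices becomes a loop after insertion of zero holding times. Hence $\Pi^\circ\ne\emptyset$. Also $I\in\Pi$ and $\Pi\,\Pi^\circ\,\Pi\subset\Pi^\circ$.

Call $\alpha\in\Delta$ \emph{flexible} if for all $u,v\in X_\alpha$ there is $h\in\Pi^\circ$ with $\ip v{R_\alpha(h)u}=0$. Otherwise call it \emph{rigid}. Let $\Theta$ be the set of flexible roots. The next lemma shows that a gap at a flexible root can be cancelled at bounded cost.

\begin{lemma}\label{l:flex}
If $\alpha$ is flexible, there are $M,C$ such that every $g\in G$ admits $h\in\Pi_M$ with
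\[
\omega_\alpha(\kappa(ghg))\le2\omega_\alpha(\kappa(g))-\alpha(\kappa(g))+C.
\]
\end{lemma}

\begin{proof}
Suppose that $h\in\operatorname{int}\Pi_M$ serves for $(u,v)$ in the definition of flexibility. For $o,o'\in K$ near the identity, $o'ho^{-1}\in\Pi_M$ serves for $(o\cdot u,o'\cdot v)$. These pairs fill a neighbourhood of $(u,v)$. By compactness, one $M$ serves for all pairs.

Given $g$, choose $h$ for the pair $(u,v)$ in \eqref{e:rankone}. Then $uv^\top R_\alpha(h)uv^\top=0$, so
\[
\norm{R_\alpha(ghg)}\le3\norm{R_\alpha(h)}\norm{R_\alpha(g)}^2e^{-\alpha(\kappa(g))}.
\]
Finally, $R_\alpha$ is bounded on $\Pi_M$.
\end{proof}

At the rigid roots, on the other hand, one fixed vector sees the whole norm.

\begin{lemma}\label{l:rigid}
There are $o_*\in K$ and $\eps>0$ such that
\[
\norm{R_\alpha(g\,o_*)v_\alpha}\ge\eps\norm{R_\alpha(g)}\qquad\text{for all $g\in\Pi$ and all rigid $\alpha$}.
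\]
\end{lemma}

\begin{proof}
Let $\alpha$ be rigid, and choose $u,v\in X_\alpha$ with $\ip v{R_\alpha(h)u}\ne0$ for all $h\in\Pi^\circ$. Let $O_\alpha=\Pi^\circ\cdot u$, and let $O'_\alpha$ consist of the normalized vectors $R_\alpha(h)^\top v$ with $h\in\Pi^\circ$. Both sets are open in $X_\alpha$, we have $\Pi\cdot O_\alpha\subset O_\alpha$, and
\begin{equation}\label{e:trans}
\ip{v'}{R_\alpha(g)u'}\ne0\qquad\text{for all }u'\in O_\alpha,\ v'\in O'_\alpha,\ g\in\Pi.
\end{equation}

\textsf{Step 1.} We show that $\inf_{g\in\Pi}\norm{R_\alpha(g)u'}/\norm{R_\alpha(g)}>0$ for each $u'\in O_\alpha$. Otherwise there are $g_n\in\Pi$ such that $R_\alpha(g_n)/\norm{R_\alpha(g_n)}$ converges to some $B\ne0$ with $Bu'=0$. As $O'_\alpha$ spans $W_\alpha$, some $v'\in O'_\alpha$ has $B^\top v'\neq0$. The normalized vectors $v_n$ of $R_\alpha(g_n)^\top v'$ then converge in $X_\alpha$ to a vector $v_\infty\perp u'$. Write $v_n=o_n\cdot v_\infty$ with $o_n\to I$ in $K$. For large $n$ the vector $o_n\cdot u'$ lies in $O_\alpha$ and is orthogonal to $v_n$. This contradicts \eqref{e:trans}.

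\textsf{Step 2.} Take $g_0\in\Pi^\circ$ and $o_0$ as in (S4). Since $O_\alpha$ spans $W_\alpha$, it contains a vector outside the invariant hyperplane complementary to the leading eigenvector of $R_\alpha(g_0)$. Iterating $g_0^2$ shows that one of $\pm o_0\cdot v_\alpha$ lies in $\overline{O_\alpha}$.

Fix $h\in\Pi^\circ$. Then $h\cdot\overline{O_\alpha}\subset O_\alpha$. Indeed, for $\bar u\in\overline{O_\alpha}$ there is $o\in K$ near the identity with $o\cdot\bar u\in O_\alpha$ and $ho^{-1}\in\Pi^\circ$. Write $ho_0=z\,o_*e^Hq$ as in (S1). For every rigid $\alpha$, one of $\pm o_*\cdot v_\alpha$ lies in $O_\alpha$, and Step 1 applies.
\end{proof}

Let $U\subset\R^d$ be the sum of the weight spaces with weights in $\chi+\operatorname{span}\Theta$, and let $m=\dim U$. By (S2), $U$ is invariant under $\mathfrak a$ and under the positive root spaces. Define the linear form $\psi(H)=m^{-1}\tr(H|_U)$ on $\mathfrak a$. It is an average of weights, so $\psi=\chi-\sum_{\alpha\in\Theta}b_\alpha\alpha$ with $b_\alpha\ge0$.

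The reflections in the roots of $\Theta$ permute the weights of $U$, so $\psi$ is orthogonal to $\Theta$. For rigid $\beta$ we have $\ip\psi\beta\ge0$, because $\chi$ is dominant and distinct simple roots have nonpositive inner product. Consequently
\begin{equation}\label{e:psi}
\psi=\sum_{\beta\text{ rigid}}b'_\beta\,\omega_\beta\ \text{ with }b'_\beta\ge0,\qquad
\psi=\chi\ \text{ on }\bigcap_{\alpha\in\Theta}\ker\alpha.
\end{equation}
Put $\Psi(g)=\delta(g)+\psi(\kappa(g))$. By \eqref{e:rankone} and \eqref{e:psi}, $\Psi(hg)\le\Psi(h)+\Psi(g)$.

We say that a sequence of loops $w_n$ \emph{approximates} $s$ if $\abs{w_n}\to\infty$ and $c(w_n)/\abs{w_n}\to s$.

\begin{lemma}\label{l:avg}
If $(w_n)$ approximates $s$, then $\Lambda_*(s)\le\liminf_n\Psi(\Phi(w_n))/\abs{w_n}$.
\end{lemma}

\begin{proof}
Along every sequence approximating $s$, the ratio $\delta(\Phi(w_n))/\abs{w_n}$ tends to $\delta_s=d^{-1}\sum_j\eta_j\tr A_j$. Let $J\subset\mathfrak a^+$ be the set of limit points of $\kappa(\Phi(w_n))/\abs{w_n}$ along all such sequences. These ratios are bounded, since $\ln\norm{R_\alpha(\Phi(w))}=O(\abs w)$ and the $\omega_\alpha$ form a basis of $\mathfrak a^*$. A diagonal argument shows that $J$ is closed. We must prove that $\Lambda_*(s)\le\delta_s+\min_J\psi$.

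Among the minimizers of $\psi$ on $J$, choose $H$ minimizing $\sum_{\beta\in\Delta}\omega_\beta$. Let $(w'_n)$ approximate $s$ with $\kappa(\Phi(w'_n))/\abs{w'_n}\to H$. Suppose that $\alpha(H)>0$ for some flexible $\alpha$. Between two copies of $w'_n$ insert the loop given by Lemma \ref{l:flex}. The inserted loops have bounded $c$, so the new sequence also approximates $s$. Let $H'\in J$ be one of its limit points. Submultiplicativity and Lemma \ref{l:flex} give
\[
\omega_\beta(H')\le\omega_\beta(H)\ \text{ for all }\beta\in\Delta,\qquad
\omega_\alpha(H')\le\omega_\alpha(H)-\tfrac12\alpha(H).
\]
By \eqref{e:psi}, $H'$ also minimizes $\psi$. This contradicts the choice of $H$.

Hence all flexible roots vanish at $H$, and $\chi(H)=\psi(H)$. By (S2), the ratios $\abs{w'_n}^{-1}\ln\norm{\Phi(w'_n)}$ tend to $\delta_s+\psi(H)$. Lemma \ref{l:real} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:irr}]
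Let $F_*=o_*U$. For $g\in\Pi$ write $g\,o_*=z\,o\,e^Hq$. The matrix $e^Hq$ preserves $U$ and $q$ is unipotent, so $\ln\vol(g|F_*)=m(\delta(g)+\psi(H))$. For rigid $\beta$, Lemma \ref{l:rigid} gives
\[
\omega_\beta(H)=\ln\norm{R_\beta(g\,o_*)v_\beta}\ge\omega_\beta(\kappa(g))+\ln\eps.
\]
By \eqref{e:psi} there is a constant $C$ with
\begin{equation}\label{e:vol}
m^{-1}\ln\vol(g|F_*)\ge\Psi(g)-C\qquad\text{for all }g\in\Pi.
\end{equation}
After enlarging $C$, this holds for volumes in the original inner product as well.

Let $\sigma\in\Sigma(s)$. Its completed initial segments approximate $s$. By \eqref{e:vol} and Lemma \ref{l:avg}, the upper limit in \eqref{e:one} is at least $\Lambda_*(s)$. For an optimal $\sigma$ it is at most $\Lambda(\sigma)=\Lambda_*(s)$. This proves \eqref{e:one}.

The implication (i)$\Rightarrow$(ii) was noted in Appendix \ref{a:words}, and (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) are immediate. Assume (iv). By compactness of the Grassmannian there is $\eps'>0$ such that every $m$-dimensional $F$ admits a loop $w$ with $\vol(\Phi(w)|F)\le e^{-\eps'}$. Apply this to $F_*$, then to its image, and so on. We obtain loops for which $\vol(\Phi(w)|F_*)$ is arbitrarily small. By \eqref{e:vol}, one of them has $\Psi(\Phi(w))<0$, and then $\abs w>0$. Subadditivity of $\Psi$ and Lemma \ref{l:avg}, applied to the powers of $w$, give $\Lambda_*(c(w)/\abs w)<0$. Hence (i) holds.
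\end{proof}

\section{}\label{a:slow}

Suppose first that $\g\supset\sld$. In Appendix \ref{a:irr} we may take $K=\mathrm{SO}(d)$, and for $\mathfrak a$ the trace-free diagonal matrices. Then $\chi(H)=H_1$, and the simple roots are $\alpha_k(H)=H_k-H_{k+1}$ for $1\le k<d$. We take $R_{\alpha_k}(g)=(\det g)^{-k/d}\wedge^kg$. The manifold $X_k\Let X_{\alpha_k}$ consists of all unit decomposable $k$-vectors.

\begin{lemma}\label{l:min}
If a nonzero linear form on $\wedge^k\R^d$ is nonnegative on an open subset of $X_k$, then it has no zero there.
\end{lemma}

\begin{proof}
Near any point, $X_k$ is parametrized, up to positive factors, by the graphs of matrices $Z\in\R^{(d-k)\times k}$. The form becomes a linear combination of the minors of $Z$, including the empty minor $1$. This polynomial is affine in each entry, hence harmonic. If it has a local minimum with value zero, it vanishes identically. The minors are linearly independent, so the form is zero.
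\end{proof}

The following is a form of the correspondence studied in \cite{CCSV}.

\begin{lemma}\label{l:cone}
Let $\g\supset\sld$ and $1\le k<d$. The following are equivalent:
\begin{enumerate}[label=\textup{(\arabic*)}]
\item $\alpha_k$ is rigid;
\item there are nonzero $u,v\in\wedge^k\R^d$ with $\ip v{(\wedge^kg)u}\ge0$ for all $g\in\Pi$;
\item the $k$-th compound family has an invariant proper cone.
\end{enumerate}
\end{lemma}

\begin{proof}
(1)$\Rightarrow$(2). Scaling the holding times shows that $\Pi$ is path connected. So the expression in \eqref{e:trans} has constant sign for fixed $u',v'$.

(2)$\Rightarrow$(3). The closed convex cone generated by the vectors $(\wedge^kg)u$, $g\in\Pi$, is invariant, nonzero, and contained in a half-space. Its span and its largest linear subspace are invariant under $\g$. Since $\wedge^k\R^d$ is irreducible, the cone is proper.

(3)$\Rightarrow$(1). Let $\Cone$ be the cone, and let $g_0\in\Pi^\circ$ be loxodromic. The normalized even powers of $\wedge^kg_0$ converge to an operator $uv^\top$ with $u,v\in X_k$, and this operator preserves $\Cone$. After changing both signs if necessary, $u\in\Cone$ and $\ip v\cdot\ge0$ on $\Cone$. In particular $\ip v\cdot\ge0$ on the open set $\Pi^\circ\cdot u$. By Lemma \ref{l:min} it has no zero there.
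\end{proof}

\begin{proof}[Proof of Theorem \ref{t:slow}\textup{(a)}]
By Lemma \ref{l:cone}, the roots $\alpha_1,\dots,\alpha_{\ell-1}$ are flexible, and $\alpha_\ell$ is rigid if $\ell<d$. Hence $U=\operatorname{span}(e_1,\dots,e_\ell)$ and $\Psi(g)=\ell^{-1}\ln\norm{\wedge^\ell g}$. Lemma \ref{l:avg} gives $\Lambda_*\le\ell^{-1}\Lambda_*^{[\ell]}$. The reverse inequality follows from $\norm{\wedge^\ell g}\le\norm g^\ell$.
\end{proof}

\begin{lemma}\label{l:lie}
Suppose that the differences $z_p-z_q$, $p\ne q$, of the eigenvalues of $A_1$ are nonzero and pairwise distinct. Suppose also that $A_2$ has no zero off-diagonal entry in a complex eigenbasis of $A_1$. Then $\g\supset\sld$.
\end{lemma}

\begin{proof}
The complexification of $\g$ is invariant under $\operatorname{ad}A_1$, so it contains each eigencomponent of $A_2$. It therefore contains all off-diagonal matrix units of that basis, and these generate $\mathfrak{sl}_d(\mathbb C)$.
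\end{proof}

\begin{proof}[Proof of Theorem \ref{t:slow}\textup{(b)}]
\textsf{Step 1: the exceptional set.} Consider the following conditions on $A=(A_1,\dots,A_N)$, for all $i\ne j$:
\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item the pair $(A_i,A_j)$ satisfies the hypotheses of Lemma \ref{l:lie};
\item two distinct eigenvalues of $A_i$ have the same real part only if they are conjugate.
\end{enumerate}
They fail on a semialgebraic set of measure zero, which is therefore nowhere dense.

Let $\mathcal L$ be the open set of tuples with $\g\supset\sld$. For $k<d$ let $\mathcal R_k\subset\mathcal L$ consist of the tuples whose $k$-th compound family has an invariant proper cone. Condition (2) of Lemma \ref{l:cone}, with unit vectors $u,v$, passes to limits. So $\mathcal R_k$ is closed in $\mathcal L$.

We now dilate the family, as is done with control ranges in \cite{CK}. Let $\bar A=N^{-1}\sum_jA_j$ and $A_j^{(p)}=\bar A+p(A_j-\bar A)$ for $p>0$. This does not change $\g$. If $p'<p$, each $A_j^{(p')}$ is a convex combination of $A_1^{(p)},\dots,A_N^{(p)}$ with positive coefficients. By the Lie product formula, $A^{(p)}\in\mathcal R_k$ implies $A^{(p')}\in\mathcal R_k$, with the same cone. Hence the set
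\[
\mathcal B_k\Let\{A\in\mathcal R_k:\ A^{(p)}\notin\mathcal R_k\text{ for all }p>1\}
\]
meets each ray $\{A^{(p)}:p>0\}$ at most once. It is Borel, since rational $p$ suffice, and so it has measure zero by Fubini's theorem. It lies in the boundary of the relatively closed set $\mathcal R_k$, so it is nowhere dense.

From now on let $A$ satisfy (G1) and (G2) and lie in no $\mathcal B_k$. If $\ell=d$, then \eqref{e:slow} holds with $C=0$ by part (a). Otherwise fix $p>1$ and a proper cone $\Cone\subset\wedge^\ell\R^d$ that is invariant for $A^{(p)}$, and hence for $A$.

\textsf{Step 2: the leading eigenvectors.} Fix $i$, and order the eigenvalues $z_1,\dots,z_d$ of $A_i$ by decreasing real part. By the Perron--Frobenius theorem for proper cones, the spectral abscissa $\ell a_i$ of $A_i^{[\ell]}$ is an eigenvalue, with a unit eigenvector $u_i\in\Cone$. If $z_\ell,z_{\ell+1}$ were a conjugate pair, then by (G2) both eigenvalues of $A_i^{[\ell]}$ of largest real part would be nonreal. So $\operatorname{Re}z_\ell>\operatorname{Re}z_{\ell+1}$. It follows that $u_i\in X_\ell$ represents the real spectral subspace $F$ of $z_1,\dots,z_\ell$. Let $F'$ be the complementary spectral subspace.

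\textsf{Step 3: $u_i$ is interior to $\Cone$.} Take $j\ne i$, and consider the control system induced on $X_\ell$ by
\[
\dot x=\bigl(A_i+\upsilon(t)(A_j-A_i)\bigr)x,\qquad\abs{\upsilon(t)}\le\eps.
\]
For small $\eps$ these matrices are convex combinations of $A^{(p)}_1,\dots,A^{(p)}_N$. Thus trajectories starting in $\Cone$ stay in $\Cone$. The point $u_i$ is an equilibrium for $\upsilon=0$. In the chart given by graphs of linear maps $Z:F\to F'$, the linearization there is
\[
\dot Z=A_i|_{F'}Z-ZA_i|_F+\upsilon B,
\]
where $B$ is the block of $A_j$ that maps $F$ to $F'$. By (G1), the state operator has distinct eigenvalues, and $B$ has a nonzero component along each eigenvector. The linearization is therefore controllable. Hence the points reachable from $u_i$ include a neighbourhood of $u_i$ in $X_\ell$, and this neighbourhood lies in $\Cone$. If $u_i$ were on the boundary of $\Cone$, a supporting linear form would contradict Lemma \ref{l:min}.

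\textsf{Step 4: the estimate.} Let $\preceq$ be the order defined by $\Cone$. By Step 3 there is $\mu\ge1$ with $u_i\preceq\mu u_j$ for all $i,j$. Let $w$ be a word from $i$ to $i'$ with $n$ transitions that spends time $T_j$ at $j$. Induction on $n$ gives
\[
\mu^{-n}u_{i'}\ \preceq\ \exp\Bigl(-\ell\sum_jT_ja_j\Bigr)\bigl(\wedge^\ell\Phi(w)\bigr)u_i\ \preceq\ \mu^nu_{i'}.
\]
The norm is monotone on a proper cone up to a constant factor. Since $u_i$ is interior, $\norm{B}$ and $\norm{Bu_i}$ are uniformly comparable over all operators $B$ that preserve $\Cone$. Hence
\[
\Bigl|\ln\norm{\wedge^\ell\Phi(w)}-\ell\sum_jT_ja_j\Bigr|\le n\ln\mu+C',
\]
with $C'$ independent of $w$. Apply this to the initial segments of any $\sigma\in\Sigma(s)$ and use part (a). This gives \eqref{e:slow} with $C=\ell^{-1}\ln\mu$.
\end{proof}

\end{document}
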